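# Causal Hidden Markov Models Are Identifiable through Unknown, Non-Additive and Discrete Emissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Causal Hidden Markov Model of Li, Wu, Sun and Wang separates the hidden causes of a disease from spuriously correlated factors. Their identifiability theorem requires the image, the clinical measurements and the label to be bijective functions of hidden variables, plus additive noise of a fixed law. We remove all of these requirements. The emission may be any unknown Markov kernel satisfying a nondegeneracy condition, and the label may be binary. For statistics of bounded degree, a generic observation of $O(\log d)$ bits suffices for $d$ hidden coordinates. In exchange, the sufficient statistics must be algebraic, and the attributes must move the natural parameters over a non-null set. We show that neither finitely many attribute values nor a hyperplane of parameters would suffice. The proof uses differential equations that the prior satisfies and that survive every emission. For Gaussian priors the only additional ambiguity is a transfer of Gaussian noise between prior and emission.

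## 1. Introduction

A disease forecast that is to work in new populations should rest on the hidden causes of the disease. The Causal Hidden Markov Model (Causal-HMM) of Li et al. [1] therefore splits the hidden state into three blocks. The block $v$ drives the clinical measurements $A$, the pair $(s,v)$ drives the label $y$, and $z$ affects only the image $x$. Given personal attributes $B$, the blocks follow exponential families. The main theorem of [1] recovers the sufficient statistics of each block up to an affine map, under a rank condition on finitely many attribute values.

That theorem restricts the observations in two ways. i) The noise is additive, and its law is not a parameter, so the true and the fitted model must share it. This excludes photon noise, quantization and uncalibrated scanners. ii) The maps $f_x,f_A,f_y$ that generate the observations are bijective. No map from a continuous state to a binary label has this property.

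Later work weakens the first restriction along two routes. One keeps the noise additive and learns its law [7, 8]. The other allows general noise, but needs several conditionally independent views linked by injective operators [9, 10]. Neither applies to one view with an unstructured emission, or to a continuous state seen through finitely many outcomes.

Our starting point is that a polynomial relation among the sufficient statistics is a linear differential equation in the natural parameters. An emission acts linearly on the prior, so the observed probabilities inherit this equation, up to a normalizing factor. A second model that fits the data then induces symmetries of the equation. We classify these symmetries and show that the two models must be affinely related.

This does not contain the theorem of [1] as a special case. It reaches the same conclusion for far more general observations, but uses richer attributes and algebraic statistics. We prove that richer attributes are unavoidable. We do not know whether algebraicity is. Our contributions are as follows.

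- **Methodologically**, we reduce identifiability under an unknown emission to classifying the first-order symmetries of a constant-coefficient system.
- **Theoretically**, we identify the three blocks, the emission and the forecast without additivity, known noise or bijectivity (Theorem 4.3). We also determine the ambiguity for Gaussian priors (Theorem 4.5).
- **Quantitatively**, we show that logarithmically many observed bits are necessary and generically sufficient (Proposition 5.1).

## 2. Related Work

Identifiability from auxiliary variables goes back to nonlinear ICA [2] and the identifiable VAE [3]. The supervised results of [4] and [1] follow the argument of [3]: remove the known noise, invert the decoder, and compare log-densities. Temporal results such as [5, 6] drop the exponential family but keep an invertible observation map. We use the model of [1, 3], but neither deconvolve nor invert.

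Gassiat et al. [7] treat unknown additive noise that splits into two independent parts, for light-tailed signals. Hälvä et al. [8] carry this to nonlinear ICA. Non-additive noise is usually handled by the operator method of Hu and Schennach [9], applied to groups of measurements or to consecutive visits [10, 11]. See [12, 13] for recent results with structured observations. For binary data, Hyttinen et al. [14] study linear mixing. Cui and Xu [15] identify generalized linear decoders asymptotically, as the number of outputs grows. **In contrast**, our emission has no prescribed form, and identification is exact from a single visit and a fixed finite alphabet.

Our tools are classical. Symmetry operators of linear equations, and the exceptionally large symmetry group of the heat equation, are treated in [16, 17]. The proof of Theorem 4.5 is a variant of that computation. The link between constant-coefficient systems and algebraic varieties underlies the work of Ehrenpreis [18]. Differential equations for normalizing constants are used computationally in [19]. To our knowledge, these tools have not been used to identify hidden variables through an unknown emission.

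## 3. Preliminaries

All measurable spaces are standard Borel.

**Laplace Transforms.** The transform $\int e^{\theta\cdot\xi}\sigma(d\xi)$ of a signed measure is analytic on any open set where it converges absolutely. It may be differentiated under the integral there, and its values on such a set determine $\sigma$.

**Algebraic Curves.** The Zariski closure of $S\subset\mathbb R^k$ is the set of common complex zeros of the polynomials that vanish on $S$. Those polynomials form an ideal with finitely many real generators. At a smooth point, the gradients of the generators span the annihilator of the tangent space. A product of irreducible curves is irreducible. A *parabola* is an invertible affine image of the plane curve $\{(w,w^2)\}$. We use Hilbert's Nullstellensatz in the following form: an ideal of $\mathbb C[\zeta_1,\dots,\zeta_n]$ with no common zero outside the origin contains a power of every $\zeta_a$.

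**Analytic Sets.** The zero set of a real-analytic function is a countable union of analytic submanifolds [20]. If the function is nonzero and its domain is connected, the zero set is relatively closed and Lebesgue-null.

## 4. Methodology

**Problem Setup & Notations.** Let $b\in\mathcal B$ be the attribute history of a patient. We work at the last visit, from whose hidden state $h=(s,v,z)$ the future label is generated, and write $O=(x,A,y)$. The data are the laws of $O$ given each $b$. A tilde marks the fitted model.

**Outline.** Section 4.1 defines the model, Section 4.2 gives the conditions that replace bijectivity, and Section 4.3 states the results. Proofs are in the Supplementary Material.

### 4.1 Causal Hidden Markov Model with General Emissions

**Definition 4.1.** A model consists of a prior and an emission.

- **Prior.** Given $b$, the state $h$ has law
$$Z(\theta)^{-1}e^{\theta\cdot T(h)}\,\nu(dh),\qquad \theta=\Gamma(b)\in\Theta .$$
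Here $\nu=\nu_s\otimes\nu_v\otimes\nu_z$, and $T(h)=(T_s(s),T_v(v),T_z(z))$ has $n=n_s+n_v+n_z$ entries. The set $\Theta$ is the interior of $\{Z<\infty\}$.
- **Emission.** Given $h$, the observation $O$ is drawn from a Markov kernel that does not depend on $b$. Under it, the law of $A$ depends only on $v$, and the law of $(A,y)$ only on $(s,v)$.

The statistics $T$, the base measure $\nu$, the map $\Gamma$ and the emission are all unknown. No regularity of $\Gamma$ is assumed. We write $\mu$ for the image of $\nu$ under $T$, and $Q_\theta$ for the law of $O$ at any $\theta\in\Theta$.

### 4.2 Nondegenerate Emissions

An emission that ignores $h$ identifies nothing, so some condition is needed.

**Definition 4.2.** The emission

- *separates parameters* if $\theta\mapsto Q_\theta$ is injective on $\Theta$;
- *resolves degree $r$* if, at some $\theta\in\Theta$, every polynomial $q$ of degree at most $r$ with $\mathbb E_\theta[q(T)\mid O]=0$ satisfies $q(T)=0$ almost surely;
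- is *complete* if it sends no nonzero finite signed measure $\sigma\ll\nu$ to zero.

A complete emission has the first two properties for every $r$. Resolving a fixed degree is much weaker, since it asks only that one finite matrix have full rank. Each property holds for $O$ as soon as it holds for $x$ alone.

### 4.3 Identifiability of Disease-Causative Features

**Theorem 4.3 (Identifiability).** *Let a true and a fitted model have the same $n_s,n_v,n_z$ and give $O$ the same law for every $b\in\mathcal B$. Assume the following.*

- **(A1) Statistics.** *The true prior factorizes over coordinates $h_1,\dots,h_d$, with $k_i\ge2$ statistics for $h_i$, so that $\mu=\bigotimes_i\mu_i$. The Zariski closure $C_i\subset\mathbb C^{k_i}$ of $\operatorname{supp}\mu_i$ is an irreducible curve that lies in no affine hyperplane and is not a parabola. Fix $r$ such that the ideal of each $C_i$ has generators of degree at most $r-1$.*
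- **(A2) Attributes.** *The set $\Gamma(\mathcal B)\subset\mathbb R^n$ is not Lebesgue-null.*
- **(A3) Emissions.** *Both emissions resolve degree $r$, and the true one separates parameters.*
- **(A4) Relevance.** *If $h_i$ belongs to $v$, the law of $A$ given $T$ is not a function of the other coordinates' statistics alone. If $h_i$ belongs to $s$, the same holds for $(A,y)$.*

*Then there are an invertible matrix $M=\operatorname{diag}(M_s,M_v,M_z)$ and vectors $c=(c_s,c_v,c_z)$ and $\theta_0$ such that the following hold for every $b$.*

*Disentangle:*
$$\big(\tilde T(\tilde h),\,O\big)\overset{\text{law}}{=}\big(MT(h)+c,\ O\big),\qquad \Gamma(b)=M^\top\tilde\Gamma(b)+\theta_0. \tag{1}$$

*Prediction: for almost every $(\xi_s,\xi_v)$,*
$$\tilde P\big(y\mid \tilde T_s=M_s\xi_s+c_s,\ \tilde T_v=M_v\xi_v+c_v\big)=P\big(y\mid T_s=\xi_s,\ T_v=\xi_v\big). \tag{2}$$

**Remark 1.** Condition (A1) concerns only the true model. The fitted statistics may be arbitrary measurable functions and need not factorize within a block. Examples satisfying (A1) with $r=3$ are $(h_i,h_i^2,\dots,h_i^k)$ for $k\ge3$, $(h_i,1/h_i)$ and $(\cos h_i,\sin h_i)$, each with any nonatomic base measure. More generally, (A1) allows any $k_i\ge 2$ affinely independent polynomial or rational statistics that do not trace a parabola.

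Eq. (1) is the form that the conclusion of [1] takes when $f_x^{-1}$ does not exist. It identifies the emission as a function of the statistics, and also the posterior of each block's statistics given the image. If both models have noise-free injective decoders, it reads
$$\tilde T_o\big([\tilde f_x^{-1}(x)]_o\big)=M_oT_o\big([f_x^{-1}(x)]_o\big)+c_o,\qquad o\in\{s,v,z\}.$$

The attributes need to be rich at the last visit only. Earlier visits need no exponential family.

**Corollary 4.4 (Earlier visits).** *In Theorem 4.3, let $T,\tilde T$ be injective and let the true image kernel be complete. Suppose that in each model the hidden states $h_t$ have densities with respect to the base measure. Suppose also that, given the hidden trajectory and $y$, the images $x_t$ are drawn independently from that model's image kernel at $h_t$. If the laws of $((x_t)_t,y)$ agree given $b$, then*
$$\big((\tilde T(\tilde h_t))_t,\ y\big)\overset{\text{law}}{=}\big((MT(h_t)+c)_t,\ y\big).$$
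*In particular, the transitions and the forecast from every visit are identified.*

Gaussian priors, which are used in the implementation of [1], have parabolic statistics. They admit one further ambiguity, but need no condition on the fitted emission.

**Theorem 4.5 (Gaussian priors).** *Let both models have independent Gaussian coordinates given $b$, the same block dimensions, and the same law of $O$ for every $b$. Denote the means and variances by $m,\tau\in\mathbb R^d$. Assume (A2) and (A4) for $T=(h_i,h_i^2)_i$, and let the true emission resolve degree $2$ and separate parameters.*

*Then, after a permutation within each fitted block and an affine change of each fitted coordinate, there is $\delta\in\mathbb R^d$ with*
$$Q_{m,\tau}=\tilde Q_{m,\tau+\delta}\qquad\text{whenever }\tau>0\text{ and }\tau+\delta>0. \tag{3}$$
*Moreover, $\tilde m(b)=m(b)$ and $\tilde\tau(b)=\tau(b)+\delta$ whenever $\Gamma(b)$ lies outside a null set.*

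The two models thus differ only in how much independent Gaussian noise they assign to each coordinate rather than to the emission.

## 5. Examples and Analysis

### 5.1 Admissible Emissions and Attributes

**Unknown additive noise.** Let $x=f(h)+\varepsilon$, with $f$ measurable and injective. Let $\varepsilon$ be independent noise whose characteristic function is nonzero on a dense set. The Fourier transform shows that this emission is complete. The two models may use different noise laws.

**Counts.** Let the pixels $x_l$ be conditionally independent Poisson variables with means $f_l(h)$, where $f$ is injective. Their generating function is $\exp(-\sum_l(1-w_l)f_l(h))$. Uniqueness of the Laplace transform gives completeness.

**Finite alphabets.** Let $\chi_1,\chi_2,\dots$ list the sines and cosines on $\mathbb R^n$ with rational frequencies.

**Proposition 5.1.** *Let $T$ have affinely independent entries, and let $r\ge2$ and $N>\binom{n+r}{r}$. Take any emission with $N$ outcomes whose probabilities satisfy $\pi^0_l(h)\ge\epsilon>0$. For $0<\rho\le\epsilon/N$ and independent $\omega_{lj}$ uniform on $[-1,1]$, put*
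$$\pi_l=\pi_l^0+\rho\sum_j2^{-j}\omega_{lj}\,\chi_j(T)\quad(l<N),\qquad \pi_N=1-\sum_{l<N}\pi_l .$$
*Almost surely, this emission resolves degree $r$ and separates parameters. Conversely, no emission with $N\le n$ outcomes separates parameters.*

Since $\binom{n+r}{r}<(n+1)^r$, an image of $\lceil r\log_2(n+1)\rceil$ bits suffices. With fewer than $\log_2(n+1)$ observed bits, the parameter is not determined even when the emission is known.

**One scalar attribute.** Time can supply the dimensions that (A2) requires. Take a Gaussian initial state with independent coordinates, standard Gaussian innovations, and
$$h_{t,i}=a_ih_{t-1,i}+B_{t-1}+(1+B_{t-1}^2)^{1/2}\varepsilon_{t,i},\qquad B_t\in\mathbb R .$$
After $2d$ transitions, the Jacobian of $(m,\tau)$ in the attribute history, at $B\equiv1$, has rows $(a_i^l)_{0\le l<2d}$ and $(2a_i^{2l})_{0\le l<2d}$. If the $2d$ numbers $a_i,a_i^2$ are distinct, this is a rescaled Vandermonde matrix. It is therefore invertible, and (A2) holds.

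### 5.2 Ablation of the Assumptions

**Finitely many attribute values do not suffice.** Let $\mathcal B$ be finite, $T$ injective and $(x,A)$ finite-valued, with the image emission taken from Proposition 5.1. Let $y$ be conditionally independent of $(x,A)$ given $h$, with $\pi(s,v)=P(y=1\mid s,v)\in[\frac14,\frac34]$. Choose a nonzero $w(s,v)$ with $|w|\le\frac14$ that satisfies the finitely many linear conditions
$$\mathbb E_b\big[w\,\mathbf 1\{(x,A)=o\}\big]=0\ \text{ for all }b,o,\qquad \mathbb E_{b_1}[w\pi]=0,$$
where $b_1\in\mathcal B$ is fixed. Replacing $\pi$ by $\pi+w$ preserves the data and (A3). It strictly increases $\mathbb E_{b_1}[\pi^2]$, so (1) fails. Hence no rank condition on finitely many values can replace (A2).

**A hyperplane of parameters, or a single statistic, does not suffice.** Let $s\sim\mathcal N(m,1)$. Let $z$ come from a family closed under translation, such as the Gaussian or the quartic family. Put
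$$(x_1,x_2,y^*)=(s,z,s)+\mathcal N(0,4I),\qquad y=\operatorname{sign}y^*.$$
As fitted model take $\tilde s=s$, $\tilde z=z+m$ and
$$(x_1,x_2,y^*)=(\tilde s,\ \tilde z-\tilde s,\ \tilde s)+\mathcal N(0,\ 4I+uu^\top-\tilde u\tilde u^\top),$$
where $u=(1,0,1)^\top$ and $\tilde u=(1,-1,1)^\top$. This covariance is positive definite, and both emissions are complete. In both models $(x_1,x_2,y^*)$ has the law of $(m,z,m)+\mathcal N(0,4I+uu^\top)$. Yet the law of $\tilde z$ moves with the disease parameter $m$, while that of $z$ does not.

If $s$ is given the statistics $(s,s^2)$, the parameters here fill an open part of a hyperplane. If it is given the single statistic $s$, they fill an open set. So (A2) cannot be lowered by one dimension, and $k_i=1$ cannot be allowed.

**The parabola is exceptional.** Suppose a Gaussian coordinate $z$ is seen only through $z+\mathcal N(0,2)$. One unit of variance can be moved from the noise to the prior. This changes the natural parameters non-affinely, so (1) fails, and $\delta\ne0$ does occur in (3).

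## 6. Conclusion and Future Work

When the attributes vary richly enough, the prior of the Causal-HMM identifies the disease-causative features without a model of the imaging process and with a binary label. We have not treated non-algebraic statistics, such as those of the Gamma and Beta families. We have also not treated priors with parabolic coordinates other than the fully Gaussian ones. The results concern exact distributions, and rates of estimation remain open.

## Supplementary Material: Proofs

The law of $h$ given $T(h)$ does not depend on $\theta$. The emission therefore induces a kernel $K$ from the value $\xi$ of $T$ to $O$. For bounded $g$, set
$$E_\xi(\theta)=e^{\theta\cdot\xi},\qquad u_g(\theta)=\int Kg(\xi)\,E_\xi(\theta)\,\mu(d\xi),\qquad\text{so that}\quad Q_\theta(g)=\frac{u_g(\theta)}{Z(\theta)}.$$

Let $q_1,\dots,q_p$ be a basis of the polynomials of degree at most $r$, modulo those that vanish on $\operatorname{supp}\mu$. Degree $r$ is resolved at $\theta$ exactly when $\det(\mathbb E_\theta[q_a(T)g_l(O)])_{a,l}\neq0$ for some bounded $g_1,\dots,g_p$. This determinant is analytic on the convex set $\Theta$. So resolution at one point implies resolution outside a closed null set.

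### A. Matching the Parameters

**Lemma A.1.** *Let the true statistics be affinely independent, and let the true emission resolve degree $1$. There is a null set $\mathcal Z\subset\Theta$ with the following property. Every pair $(\theta,\tilde\theta)$ with $Q_\theta=\tilde Q_{\tilde\theta}$ and $\theta\notin\mathcal Z$ lies on the graph of an analytic map $\phi$, defined on a ball, that satisfies $Q=\tilde Q\circ\phi$. Each such $\phi$ is a diffeomorphism on some smaller ball $U$.*

*Proof.* Take a sequence $(g_j)$ with $|g_j|\le1$ that determines probability measures, and consider
$$\sum_j2^{-j}\big(Q_\theta(g_j)-\tilde Q_{\tilde\theta}(g_j)\big)^2 .$$
Since $|u_{g_j}(\theta)|\le Z(\operatorname{Re}\theta)$, the series converges uniformly on a complex neighborhood of each real point. It is therefore analytic, and its zero set is a countable union of analytic submanifolds.

Let $\mathcal Z$ collect the critical values of the projections of these submanifolds to $\Theta$. It is null by Sard's theorem. At any pair with $\theta\notin\mathcal Z$ the projection is a submersion, and a local section gives $\phi$.

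The derivative of $Q_\theta(g)$ in direction $a$ is $\mathbb E_\theta[(a\cdot T-\mathbb E_\theta\, a\cdot T)\,g(O)]$. Where degree $1$ is resolved, this vanishes for all $g$ only if $a=0$. At such points $d\phi$ is injective, and hence invertible. ∎

Under (A2) such a $\phi$ exists. We shrink $U$ so that the assumed resolution properties hold at every point of $U$ and of $\phi(U)$.

### B. A Second Fit Gives Symmetries

Assume (A1)–(A3). Let $C=C_1\times\dots\times C_d$. Let $\mathcal F$ be the set of chosen generators of the ideals of the $C_i$, viewed as polynomials on $\mathbb C^n$. On $U$, put
$$\lambda=\frac{\tilde Z\circ\phi}{Z},\qquad \tilde E_{\tilde\xi}=\lambda^{-1}e^{\phi\cdot\tilde\xi}.$$
The identity $Q=\tilde Q\circ\phi$ becomes
$$u_g=\int\tilde Kg(\tilde\xi)\,\tilde E_{\tilde\xi}\,\tilde\mu(d\tilde\xi). \tag{4}$$

Use $\tilde\theta=\phi(\theta)$ as a second coordinate system on $U$, and define
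$$D_j=\lambda^{-1}\circ\frac{\partial}{\partial\tilde\theta_j}\circ\lambda=\sum_a\frac{\partial\theta_a}{\partial\tilde\theta_j}\frac{\partial}{\partial\theta_a}+\frac{\partial\log\lambda}{\partial\tilde\theta_j}. \tag{5}$$
These $n$ operators commute, and their first-order parts span $\mathbb R^n$ at each point. They satisfy $D_j\tilde E_{\tilde\xi}=\tilde\xi_j\tilde E_{\tilde\xi}$.

Call a first-order operator $D$ with analytic coefficients on $U$ a *symmetry* if $F(\partial_\theta)DE_\xi=0$ for all $F\in\mathcal F$ and $\xi\in C$.

**Lemma B.1.** *Each $D_j$ is a symmetry.*

*Proof.* Let $\mathcal L$ be a differential operator of order at most $r$ that annihilates every $u_g$. For fixed $\theta$ we have $\mathcal LE_\xi(\theta)=q(\xi)E_\xi(\theta)$, where $q$ is a polynomial of degree at most $r$. Then $\mathbb E_\theta[q(T)g(O)]=0$ for all $g$, so $q$ vanishes on $\operatorname{supp}\mu$ and hence on $C$. Thus $\mathcal LE_\xi=0$ for $\xi\in C$. By (4), the same argument in the fitted model gives $\mathcal L\tilde E_{\tilde\xi}=0$ for $\tilde\xi\in\operatorname{supp}\tilde\mu$.

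Now let $F\in\mathcal F$. Since $F(\partial)E_\xi=F(\xi)E_\xi$, the operator $F(\partial)$ annihilates every $u_g$. It therefore annihilates $\tilde E_{\tilde\xi}$ for $\tilde\xi\in\operatorname{supp}\tilde\mu$. These functions are eigenfunctions of $D_j$, so $F(\partial)D_j$ annihilates them too. By (4), it annihilates every $u_g$. Its order is at most $r$, so it annihilates $E_\xi$ for all $\xi\in C$. ∎

### C. Classification of Symmetries

In this section and the next, the subscripts $i,i'$ refer to hidden coordinates, so $\theta_i$ and $\xi_i$ have $k_i$ entries. At a smooth point $\xi_i$ of $C_i$, let $\eta_i(\xi_i)$ span the tangent line. As $C_i$ is not a line, infinitely many tangent directions occur. By irreducibility, no arc of $C_i$ lies in an affine hyperplane.

**Lemma C.1.** *Every symmetry satisfies*
$$DE_\xi=\Big(\alpha(\xi)+\sum_i\theta_i\cdot X_i(\xi_i)\Big)E_\xi,$$
*where $\alpha$ is an affine function and $X_i$ is an affine vector field tangent to $C_i$.*

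*Proof.* Write $DE_\xi=P(\theta,\xi)E_\xi$. The function $P$ is affine in $\xi$, with analytic coefficients $p_0(\theta),\dots,p_n(\theta)$. The symmetry condition reads
$$F(\xi+\partial_\theta)\,P(\cdot,\xi)=0\qquad(F\in\mathcal F,\ \xi\in C). \tag{6}$$

*Step 1: the $p_a$ are polynomials.* Let $J$ be the ideal of complex polynomials $G$ such that $G(\partial)p_a=0$ for all $a$. Fix $\zeta\ne0$. If $C+\zeta\subset C$, then some $C_i$ contains infinitely many points of a line and so equals that line, which (A1) excludes. Hence, for some $F\in\mathcal F$, the set $\{\xi\in C:F(\xi+\zeta)\ne0\}$ is nonempty.

This set is Zariski dense in the irreducible variety $C$. It therefore contains affinely independent points $\xi^{(0)},\dots,\xi^{(n)}$. The functions $P(\cdot,\xi^{(l)})$ span the same space as the $p_a$. By (6), the polynomial $\prod_lF(\xi^{(l)}+\cdot\,)$ belongs to $J$, and it does not vanish at $\zeta$.

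So $J$ has no common zero outside the origin. By the Nullstellensatz it contains a power of each variable, and the $p_a$ are polynomials.

*Step 2: each leading term involves one coordinate.* Let $L$ be the degree of $P$ in $\theta$, and let $P_L$ be its homogeneous part of that degree. We may assume $L\ge1$. Since $F(\xi)=0$, the terms of degree $L-1$ in (6) give
$$\nabla F(\xi)\cdot\partial_\theta P_L(\theta,\xi)=0 .$$
At a smooth point $\xi$ of $C$, it follows that $P_L(\cdot,\xi)$ is a polynomial in the $d$ linear forms $\theta_i\cdot\eta_i(\xi_i)$. A nonzero component of $P_L$ of multidegree $(L_1,\dots,L_d)$ therefore has the form
$$H(\theta,\xi)=\kappa(\xi)\prod_i\big(\theta_i\cdot\eta_i(\xi_i)\big)^{L_i}.$$
It is also affine in $\xi$, so $H=\sum_{i'}H_{i'}(\theta,\xi_{i'})$.

Choose $i$ with $L_i\ge1$, and let $i'\ne i$. For smooth points $\xi_{i'},\xi'_{i'}$ of $C_{i'}$, the difference $H_{i'}(\theta,\xi_{i'})-H_{i'}(\theta,\xi'_{i'})$ is divisible by $\theta_i\cdot\eta_i(\xi_i)$ for every smooth $\xi_i$. Infinitely many of these forms are non-proportional, so the difference is zero. Thus $H$ depends on $\xi$ only through $\xi_i$.

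If also $L_{i'}\ge1$, then $H$ is independent of $\xi$, and the same divisibility forces $H=0$. Hence
$$H=\kappa(\xi_i)\big(\theta_i\cdot\eta_i(\xi_i)\big)^L.$$

*Step 3: $L=1$.* Let $\gamma(w)$ parametrize a smooth arc of $C_i$. Take $\eta_i=\gamma'$ and write $k=k_i$. Then $\kappa$ is a nonzero meromorphic function of $w$. Its product with any monomial of degree $L$ in the entries of $\gamma'$ is an affine function of $\gamma$.

The $k$ entries of $\gamma'$ are linearly independent, so their span has a basis with $k$ distinct orders of vanishing at $w=0$. Sums of $L$ such orders take at least $L(k-1)+1$ values. The monomials thus span a space of at least that dimension. The affine functions of $\gamma$ have dimension $k+1$, so
$$L(k-1)+1\le k+1 .$$

Suppose $L\ge2$. Then $k=L=2$, and $\kappa\gamma_1'^2,\ \kappa\gamma_1'\gamma_2',\ \kappa\gamma_2'^2$ form a basis $A_0,A_1,A_2$ of the affine functions. They satisfy $A_0A_2=A_1^2$ on $C_i$, so $C_i$ is a nondegenerate conic. It is not a parabola, so a complex affine change gives $\gamma(w)=(w,1/w)$. Then $\kappa$ and $\kappa w^{-4}$ both lie in the span of $w,1,w^{-1}$. This forces $\kappa=0$, a contradiction.

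Hence $L=1$, and Step 2 gives the stated form. ∎

**Lemma C.2.** *The operators $D_j$ have constant coefficients.*

*Proof.* Let $\mathfrak a$ be their real span. By Lemma C.1, each $D\in\mathfrak a$ satisfies $DE_\xi=(\alpha+X)E_\xi$, where $X=\sum_iX_i$ acts by differentiation in $\xi$. Write $\alpha=\alpha_0+\sum_i\alpha_i(\xi_i)$ with $\alpha_i$ linear.

Operators in $\theta$ commute with operators in $\xi$. For $D,D'\in\mathfrak a$, the identity $[D,D']=0$ therefore shows that $[\alpha+X,\alpha'+X']$ annihilates $e^{\theta\cdot\xi}$ for all $\theta\in U$. So this commutator is zero. Separating the coordinates gives
$$[X_i,X_i']=0,\qquad X_i\alpha_i'-X_i'\alpha_i\ \text{ is constant}. \tag{7}$$

Suppose that some $D\in\mathfrak a$ has $X_i\neq0$. Commuting vector fields on an arc are constant multiples of one another, and an affine field is determined by its values on an arc. So every $X_i'$ is a multiple of $X_i$. The subspace $\mathfrak a_0=\{D'\in\mathfrak a:X_i'=0\}$ thus has codimension one.

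For $D'\in\mathfrak a_0$, the $\theta_i$-component of the first-order part is the coefficient vector of $\alpha_i'$. The first-order parts of $\mathfrak a$ span $\mathbb R^n$, so these $\alpha_i'$ fill a space of dimension at least $k_i-1$.

By (7), $X_i\alpha_i'$ is a constant. If that constant is zero, then $\alpha_i'$ is constant on an arc, and hence zero. So the space has dimension at most one, and $k_i=2$. Moreover, there are linear coordinates $(w_1,w_2)$ with $X_iw_1=1$.

An arc of $C_i$ then solves $dw_2/dw_1=a_2w_2+a_1w_1+a_0$. If $a_2\ne0$, every solution is a line or a transcendental curve. If $a_2=0$, every solution is a line or a parabola. Each case contradicts (A1), so all $X_i$ vanish. ∎

### D. Proof of Theorem 4.3

**The affine map.** By Lemma C.2 and (5), on $U$ we have
$$\theta=M^\top\tilde\theta+\theta_0,\qquad \log\lambda=c\cdot\tilde\theta+c_0,$$
with $M$ invertible. For $\tilde\theta\in\phi(U)$, Eq. (4) becomes
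$$\int\tilde Kg(\tilde\xi)\,e^{\tilde\theta\cdot\tilde\xi}\,\tilde\mu(d\tilde\xi)=\int Kg(\xi)\,e^{\tilde\theta\cdot(M\xi+c)}\,e^{c_0+\theta_0\cdot\xi}\,\mu(d\xi).$$
By uniqueness of the Laplace transform, $\tilde\mu$ is the image of $e^{c_0+\theta_0\cdot\xi}\mu$ under $\xi\mapsto M\xi+c$, and
$$\tilde K(M\xi+c,\cdot)=K(\xi,\cdot)\qquad\text{for $\mu$-almost every }\xi. \tag{8}$$

Hence $\tilde\theta\mapsto M^\top\tilde\theta+\theta_0$ maps $\tilde\Theta$ onto $\Theta$. At corresponding parameters, $(\tilde T,O)$ and $(MT+c,O)$ have the same law. In particular, for every $b$,
$$Q_{\Gamma(b)}=\tilde Q_{\tilde\Gamma(b)}=Q_{M^\top\tilde\Gamma(b)+\theta_0}.$$
Separation of parameters now gives (1). It remains to show that $M$ is block diagonal.

**Fitted blocks are unions of true coordinates.** Let $\Pi_o$ be the projection onto the fitted block $o$, and put $\Pi=M^{-1}\Pi_oM$. The measure $\tilde\mu$ is a product over the three blocks. So is the Zariski closure $MC+c$ of its support. Therefore $\Pi$ preserves the tangent space $\bigoplus_i\mathbb C\,\eta_i(\xi_i)$ at every smooth point of $C$.

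For $i'\neq i$, the $i'$-th component of $\Pi\eta_i(\xi_i)$ is proportional to every tangent of $C_{i'}$, so it is zero. Thus $\eta_i(\xi_i)$ is an eigenvector of the idempotent $\Pi$. Its eigenvalue, $0$ or $1$, is constant along a small arc, and the tangents of that arc span $\mathbb C^{k_i}$. So $\Pi$ is the projection onto the statistics of a set $I_o$ of true coordinates.

**The blocks match.** By (1), the law of $A$ given $T$ depends only on the statistics indexed by $I_v$. By (A4), $I_v$ contains every coordinate of $v$. Both sets carry $n_v$ statistics, so they coincide. The same argument for $(A,y)$ shows that $I_s\cup I_v$ consists of the coordinates of $(s,v)$.

Hence $M$ is block diagonal. Conditioning in (1) gives (2). ∎

### E. Proof of Corollary 4.4

Pull the fitted statistics back by the inverse of $\xi\mapsto M\xi+c$. Let $\sigma$ be the difference of the two resulting laws of $((\xi_t)_t,y)$. In both laws, each $\xi_t$ has a density with respect to $\mu$. By (8) and the injectivity of the statistics, both models generate each image through $K$. Thus
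$$\int g(y)\prod_tKg_t(\xi_t)\,d\sigma=0$$
for all bounded functions $g$ of the label and $g_t$ of the image.

Fix all factors except one. Completeness lets us replace the remaining factor $Kg_t$ by an arbitrary bounded function of $\xi_t$. Doing this for each $t$ in turn gives $\sigma=0$. ∎

### F. Proof of Theorem 4.5

**The local form of $\phi$.** Take any $\phi$ and $U$ from Lemma A.1, with degree $2$ resolved throughout $U$. Use the coordinates $(m,\tau)$ on $U$. Regard $Y_j=\partial/\partial\tilde m_j$ and $W_j=\partial/\partial\tilde\tau_j$ as commuting vector fields there.

The fitted Gaussian density solves the heat equation in each coordinate, so $(W_j-\frac12Y_j^2)Q(g)=0$ for all $g$. Let $p=e^\ell$ be the true Gaussian density. Then $(W_j-\frac12Y_j^2)p$ equals $p$ times a polynomial of degree at most $2$ in $T$. By resolution it vanishes, that is,
$$(Y_j\ell)^2=2W_j\ell-Y_j^2\ell .$$

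The right side is a sum of univariate quadratics in $h$. So $Y_j\ell$ is affine in $h$ and involves a single coordinate $h_i$. Now
$$\partial_{m_i}\ell=\frac{h_i-m_i}{\tau_i},\qquad \partial_{\tau_i}\ell=\frac{(h_i-m_i)^2-\tau_i}{2\tau_i^2}.$$
It follows that $Y_j$ is a multiple of a single $\partial_{m_i}$. The $Y_j$ are continuous and linearly independent, so after relabeling $Y_i=a_i\partial_{m_i}$, with $a_i$ nowhere zero.

From $W_ip=\frac12Y_i^2p$ and $\frac12\partial_{m_i}^2p=\partial_{\tau_i}p$ we obtain
$$W_i=a_i^2\,\partial_{\tau_i}+\tfrac12a_i(\partial_{m_i}a_i)\,\partial_{m_i}.$$
The $\partial_{\tau_i}$-component of $[Y_i,W_i]=0$ gives $\partial_{m_i}a_i=0$. Its $\partial_{m_i}$-component then gives $\partial_{\tau_i}a_i=0$. For $j\ne i$, the relations $[Y_j,Y_i]=[W_j,Y_i]=0$ show that $a_i$ does not depend on $(m_j,\tau_j)$.

So each $a_i$ is constant, and
$$m_i=a_i\tilde m_i+c_i,\qquad \tau_i=a_i^2\tilde\tau_i-\delta_i. \tag{9}$$
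Replacing $\tilde h_i$ by $a_i\tilde h_i+c_i$ gives (3) on $U$. By analyticity, (3) holds on its whole stated domain.

**The blocks match.** Suppose a coordinate $h_i$ of $v$ were matched with a fitted coordinate outside $\tilde v$. By (3), the Gaussian convolution of $h\mapsto P(A\in\cdot\mid h)$ would not depend on $m_i$. Gaussian convolution is injective on bounded functions and commutes with translations. So $P(A\in\cdot\mid h)$ would not depend on $h_i$, contrary to (A4). The same argument applies to $(A,y)$. Since the block dimensions agree, the relabeling preserves each block.

**The parameters match.** By analyticity, every map from Lemma A.1 has the form (9) on its whole ball, for some relabeling and some constants. If $\phi,\phi'$ are two such maps, extended by (9), then $Q_\theta=Q_{\phi'^{-1}\phi(\theta)}$ whenever all variances are large. Separation of parameters forces $\phi=\phi'$. By Lemma A.1, $\tilde\Gamma(b)=\phi(\Gamma(b))$ whenever $\Gamma(b)\notin\mathcal Z$. ∎

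### G. Proof of Proposition 5.1

The bound on $\rho$ ensures that the $\pi_l$ are probabilities.

**Resolution.** Fix $\theta$, and note that $p\le\binom{n+r}{r}\le N-1$. The $\chi_j$ determine finite signed measures, so the vectors $(\mathbb E_\theta[q_a\chi_j])_{a\le p}$ span $\mathbb R^p$. Choose $p$ indices $j$ that give a basis, and condition on the $\omega_{lj}$ for all other $j$. Then $\det(\mathbb E_\theta[q_a\pi_l])_{a,l\le p}$ is a nonzero polynomial in the remaining variables. It is therefore almost surely nonzero.

**Separation.** The open sets
$$V_j=\{(\theta,\theta'):\mathbb E_\theta\chi_j\neq\mathbb E_{\theta'}\chi_j\}$$
cover all pairs $\theta\ne\theta'$. Fix $j$, and condition on all $\omega_{lj'}$ with $j'\ne j$. If $Q_\theta=Q_{\theta'}$ for a pair in $V_j$, solving these equations expresses $(\omega_{lj})_{l<N}$ as a smooth function of $(\theta,\theta')$. The image of that function is null, because $N-1\ge\binom{n+2}{2}>2n$. A countable union over $j$ shows that the emission almost surely separates parameters.

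**The converse.** The map $\theta\mapsto Q_\theta$ is continuous from an open subset of $\mathbb R^n$ into a simplex of dimension $N-1$. By invariance of domain, it can be injective only if $N-1\ge n$. ∎
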